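# The Cost of Unknown Scales in Graphical Gaussian Models of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Summary.** In graphical Gaussian models with restrictions on partial correlations, the scales of the variables are nuisance parameters, and there may be many more of them than observations. They can be eliminated by passing to the sample correlation matrix. We determine what this costs when the concentration matrices are sums of positive semidefinite terms involving at most $k$ variables each. For $n$ observations, the Kullback–Leibler divergence between two laws of the correlation matrix lies between $(n-c_0k)\Delta$ and $n\Delta$, where $\Delta$ is the divergence for one observation at the least favourable scales and $c_0$ is an absolute constant. Neither the dimension nor the condition number enters, and a loss of $k-1$ observations can occur. The result covers all graphs of treewidth less than $k$ and, with $k=2$, non-negative partial correlations on any graph. Marginal likelihood ratio tests are then nearly optimal when $n/k$ is large. We also bound the error of the marginal likelihood estimate in models with $S$ edge colours. The bound is of order $S/n$ and requires $n$ to be at least of order $kS$, both up to a logarithm of the sample size, dimension and condition number. For uniformly well-conditioned models with freely varying scales it holds for every $n\ge1$.

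*Keywords:* coloured graph; composite transformation model; factor width; incidental parameters; Knothe map; marginal likelihood; partial correlation.

## 1. Introduction

This paper is concerned with inference about the dependence among $p$ Gaussian variables whose scales are unknown. Højsgaard and Lauritzen (2008) introduced RCOR models, in which edges of the same colour carry the same partial correlation, so that large systems can be described by few parameters. They single out the case where every variable has its own scale. Symmetry then does nothing to reduce the number of scale parameters. In their Section 4.4 they suggest using the marginal likelihood of the sample correlation matrix $R$, but do not pursue this because the density of $R$ is so complicated.

We show that the information in this density can be controlled without evaluating it. Let $I_n$ be the Kullback–Leibler divergence between the laws of $R$ under two concentration matrices, and let $\Delta$ be the divergence for a single observation, minimized over the scales. If both matrices are sums of positive semidefinite terms involving at most $k$ variables each, then

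$$(n-c_0k)\,\Delta\;\le\; I_n\;\le\; n\,\Delta \tag{1}$$

for an absolute constant $c_0$. Thus any number of unknown scales costs at most $c_0k$ observations. The two matrices need not be close to each other, and either may be arbitrarily near to singularity. Theorem 1 gives a version which also covers dense matrices of bounded condition number. Theorems 2 and 3 give the consequences for testing and estimation.

The difficulties caused by many nuisance parameters were pointed out by Neyman and Scott (1948). Marginal likelihood is a classical remedy (Kalbfleisch and Sprott, 1970; Barndorff-Nielsen et al., 1982), and the density of $R$ goes back to Fisher (1962). Theory for a growing number of nuisance parameters is available for stratified data (Sartori, 2003) and, through invariance, for panel and instrumental variable models (Moreira, 2009). Pérez-Ortiz et al. (2024) identify the divergence between laws of a maximal invariant as the optimal worst-case growth rate of evidence. For graphical models, Gao and Massam (2015) estimate RCOR models by composite likelihood, and Carter et al. (2024) and Arenaza et al. (2026) study scale-invariant estimates of sparse models. We know of no earlier bound of the form (1) for a connected system of unbounded size.

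Two examples indicate what is at stake. We return to both later.

*Common correlation.* Take $p/2$ independent pairs of variables with free scales and common correlation $\rho=\tanh\tau\neq0$. If $z_i$ is Fisher's transform of the $i$th sample correlation, the ordinary maximum likelihood estimate of $\tau$ minimizes $\sum_i\log\cosh(z_i-\tau)$. We have $\mathbf E(z_i-\tau)=\rho/(2n)+O(n^{-2})$ and $\mathbf E|z_i-\tau|^3=O(n^{-3/2})$ (Hotelling, 1953). As $p\to\infty$ the estimate therefore converges to $\tau+\rho/(2n)+o(1/n)$, and additional pairs do not remove the bias.

*A hidden linear relation.* Suppose that $k$ variables nearly sum to zero. When their scales are unknown, fewer than $k$ observations cannot show how precisely the relation holds, since any $k$ vectors in $\mathbb R^{k-1}$ are linearly dependent. This is the reason that $k$ appears in (1).

## 2. Preliminaries and notation

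We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. The letter $c$ denotes positive absolute constants which may differ between occurrences. We put $\varphi(x)=x-1-\log x$ and note that

$$\varphi(x)\ge\frac{(x-1)^2}{2\max(x,1)}. \tag{2}$$

### 2.1. Model specification

Let $Y$ be a $p\times n$ matrix with independent $\mathcal N_p(0,\Sigma)$ columns. Let $K=\Sigma^{-1}$ and $W=YY^\top$. An unknown mean is accommodated by replacing $n$ with $n-1$.

The variables are partitioned into vertex colour classes $V_1,\dots,V_q$, each with one unknown scale. The classes are *atomic* if $q=p$. Let $T^v$ be the diagonal indicator matrix of $V_v$, and put $D_u=\sum_vu_vT^v$ for $u\in\mathbb R^q$. In an RCOR model $K=D_aCD_a$, where $a\in(0,\infty)^q$ and $C$ has unit diagonal. The off-diagonal entries of $C$ vanish outside a given graph and are constant on each of $S$ edge colour classes. The edge colouring is not used before Section 5.4.

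For symmetric $K$ and $M$, define the symmetric $q\times q$ matrix $Q(K,M)$ by

$$u^\top Q(K,M)u=\operatorname{tr}(KD_uMD_u).$$

For atomic classes this is the Hadamard product $K\circ M$. It is positive definite if $K\succ0$ and $M\succeq0$ has positive diagonal.

### 2.2. The marginal likelihood

Put $r_v=|T^vY|$, $U=D_r^{-1}Y$ and $R=UU^\top$. Then $U$ is a maximal invariant under rescaling, and for atomic classes $R$ is the sample correlation matrix. Let $m_v=n|V_v|$ and

$$\Phi_K(r)=\tfrac12r^\top Q(K,R)r-\sum_v(m_v-1)\log r_v .$$

By passing to polar coordinates we see that $U$ has density

$$g_K(U)=(2\pi)^{-np/2}(\det K)^{n/2}\int_{(0,\infty)^q}e^{-\Phi_K(r)}\,dr, \tag{3}$$

and that the conditional density $\mu_K$ of $r$ given $U$ is proportional to $e^{-\Phi_K}$.

The *marginal likelihood* (3) is unchanged when $K$ is rescaled. It depends on $U$ only through $R$, so $U$ and $R$ are statistically equivalent. We write

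$$I_n(K,K')=\mathbf E_K\log(g_K/g_{K'}).$$

### 2.3. Least favourable scales

The divergence between single observations with concentrations $K$ and $D_dK'D_d$ is

$$\tfrac12\{d^\top Q(K',\Sigma)d-p-\log\det(K'\Sigma)\}-\sum_v|V_v|\log d_v .$$

This is strictly convex in $d\in(0,\infty)^q$ and attains its minimum, which we denote by $\Delta=\Delta(K,K')$. We say that $K'$ is *aligned* with $K$ if the minimum occurs at $d=(1,\dots,1)$, or equivalently if

$$\operatorname{tr}(K'D_u\Sigma)=\operatorname{tr}D_u\quad\text{for all }u. \tag{4}$$

Neither $\Delta$ nor $I_n$ changes under rescaling, so we may always assume alignment. With $\Lambda=\Sigma^{1/2}K'\Sigma^{1/2}$ we then have $2\Delta=\operatorname{tr}\varphi(\Lambda)$. The chain rule for divergences gives

$$n\Delta=I_n+L,\qquad L=\mathbf E_K\log\frac{\mu_K(r)}{\mu_{K'}(r)}\ge0 . \tag{5}$$

Our task is to bound the loss $L$.

### 2.4. Width

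A matrix has *factor width* at most $k$ if it equals $B^\top B$, where each row $b_a^\top$ of $B$ has at most $k$ non-zero entries (Boman et al., 2005). For $\kappa\ge1$, let $\mathcal K(k,\kappa)$ consist of the positive definite $K$ such that

$$K_0\preceq K\preceq\kappa K_0$$

for some $K_0$ of factor width at most $k$. This class is invariant under rescaling. We have $K\in\mathcal K(k,1)$ in each of the following cases.

(a) The variables satisfy a recursive system of linear regressions with independent errors and at most $k-1$ regressors in each equation. The standardized equations form the rows of $B$.

(b) The dependence graph has a triangulated cover with cliques of size at most $k$, that is, it has treewidth less than $k$. A perfect ordering reduces this case to (a).

(c) All partial correlations are non-negative and $k=2$, the graph being arbitrary. Such a $K$ can be rescaled to be diagonally dominant.

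In addition, every $K$ which can be rescaled to have condition number at most $\kappa$ belongs to $\mathcal K(1,\kappa)$.

## 3. Two consequences of bounded width

### 3.1. A matrix inequality

Let $K=B^\top B$ be positive definite of factor width at most $k$, let $M\succ0$, and put

$$F_u=BD_uM^{1/2},\qquad\text{so that}\qquad|F_u|^2=u^\top Q(K,M)u. \tag{6}$$

Let $\mathcal L_a$ be the span of those rows of $M^{1/2}$ which are indexed by the support of $b_a$. It has dimension at most $k$, and it contains row $a$ of $F_u$ for every $u$. We denote this row by $F_{u,a}$.

If $\xi\sim\mathcal N_q(0,Q(K,M)^{-1})$, then $F_\xi$ is a standard Gaussian element of a subspace of $\bigoplus_a\mathcal L_a$. Comparison with a standard Gaussian element of the whole direct sum gives

$$\mathbf E|x^\top F_\xi|^2\le\sum_ax_a^2\dim\mathcal L_a\le k|x|^2 .$$

For $x=BK^{-1}\beta$ this reads $\mathbf E(\beta^\top D_\xi MD_\xi\beta)\le k\beta^\top K^{-1}\beta$.

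If instead $K_0\preceq K\preceq\kappa K_0$, we apply this to $K_0$ and use $Q(K,M)^{-1}\preceq Q(K_0,M)^{-1}$ and $K_0^{-1}\preceq\kappa K^{-1}$. We have proved the following.

**Lemma 1.** *If $K\in\mathcal K(k,\kappa)$, $M\succ0$ and $\xi\sim\mathcal N_q(0,Q(K,M)^{-1})$, then*

$$\mathbf E(D_\xi MD_\xi)\preceq k\kappa K^{-1}.$$

For atomic classes the lemma says that $(K\circ M)^{-1}\circ M\preceq k\kappa K^{-1}$ for every $M\succ0$.

### 3.2. Replacing the sample by the population

When $p$ is large and $n$ is fixed, $Q(K',W)$ need not be close to $nQ(K',\Sigma)$. The two can still be compared in expectation.

Let $\zeta$ be a random $q$-vector which is a linear function of $W-n\Sigma$. Suppose first that $K'$ has factor width at most $k$, and use (6) for $K'$ with $M=\Sigma$. Put $G=F_x$ with $x=Q(K',\Sigma)^{-1}\zeta$. Then

$$\langle G,F_u\rangle=\zeta^\top u,\qquad|G|^2=\zeta^\top Q(K',\Sigma)^{-1}\zeta .$$

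The matrix $Z=K^{1/2}Y$ has independent standard Gaussian entries. Let $\omega_a$ be the smallest eigenvalue of the quadratic form $ZZ^\top$ restricted to $\mathcal L_a$. Then

$$u^\top Q(K',W)u=|F_uZ|^2\ge\sum_a\omega_a|F_{u,a}|^2 ,$$

and therefore, with $G_a$ denoting row $a$ of $G$,

$$\zeta^\top Q(K',W)^{-1}\zeta=\max_u\{2\zeta^\top u-u^\top Q(K',W)u\}\le\sum_a|G_a|^2/\omega_a .$$

The entries of $G$ are quadratic polynomials in $Z$, so Gaussian hypercontractivity gives $(\mathbf E|G_a|^4)^{1/2}\le9\,\mathbf E|G_a|^2$. The smallest eigenvalue $\omega$ of a standard Wishart matrix of order $j$, where $2\le j\le n$, satisfies

$$\mathbf P(\omega^{-1/2}\ge t)\le\left\{\frac{e\sqrt n}{(n-j+1)t}\right\}^{n-j+1}$$

(Halko et al., 2011, Proposition A.3). The case $j=1$ is dominated by $j=2$. Thus $\mathbf E\,\omega_a^{-2}\le c/n^2$ when $n\ge2k+8$, and the Cauchy–Schwarz inequality yields

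$$\mathbf E\sum_a|G_a|^2/\omega_a\le(c/n)\,\mathbf E|G|^2 .$$

If $K_0'\preceq K'\preceq\kappa K_0'$, we apply this to $K_0'$ and use $Q(K',W)\succeq Q(K_0',W)$ and $Q(K_0',\Sigma)^{-1}\preceq\kappa Q(K',\Sigma)^{-1}$. This gives our second lemma.

**Lemma 2.** *If $K'\in\mathcal K(k,\kappa)$, $n\ge2k+8$, and $\zeta$ is a linear function of $W-n\Sigma$, then*

$$\mathbf E_K\,\zeta^\top Q(K',W)^{-1}\zeta\le\frac{c\kappa}{n}\,\mathbf E_K\,\zeta^\top Q(K',\Sigma)^{-1}\zeta .$$

## 4. The information in the correlation matrix

### 4.1. A transport inequality

The density $\mu_{K'}$ is strongly log-concave, so $L$ can be bounded by a logarithmic Sobolev inequality. That bound involves the reciprocals of the small eigenvalues of $\Lambda$, whereas $\Delta$ involves only their logarithms. We therefore insert a free triangular matrix into the transport proof of the inequality. The transport method is due to Cordero-Erausquin (2002), and a scalar parameter plays a similar part in the dimensional refinements of Bolley et al. (2018).

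Assume $n\ge3$ and define the vectors $\gamma$ and $\gamma'$ by

$$\gamma_v=\operatorname{tr}(T^vKW)-m_v,\qquad\gamma_v'=\operatorname{tr}(T^vK'W)-m_v .$$

Note that $r_v\partial_v\Phi_K=\gamma_v+1$. Let $\Theta$ be a non-random lower triangular $q\times q$ matrix with diagonal entries $\theta_v\in(0,1]$, and put

$$\zeta=\gamma'-\Theta^\top\gamma .$$

We fix $U$ and, for the moment, take expectations under $\mu_K$. Let $\psi$ be the map of Knothe (1957) from $\mu_K$ to $\mu_{K'}$, obtained by matching successive conditional distribution functions. Its component $\psi_v$ depends only on $r_1,\dots,r_v$ and increases in $r_v$. It satisfies $\mu_K(r)=\mu_{K'}(\psi(r))\prod_v\partial_v\psi_v$.

Write $\psi_v=r_v(1+u_v)$. Then

$$\log\frac{\mu_K(r)}{\mu_{K'}(r)}=\Phi_{K'}(r)-\Phi_{K'}(\psi(r))+\sum_v\log\partial_v\psi_v, \tag{7}$$

and expanding the quadratic form gives

$$\Phi_{K'}(\psi(r))-\Phi_{K'}(r)=\tfrac12u^\top Q(K',W)u+\gamma'^\top u+\sum_v\{m_vu_v-(m_v-1)\log(1+u_v)\}. \tag{8}$$

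Integration by parts in $r_v$ shows that $\gamma_v$ has mean zero given the other coordinates of $r$, and that

$$\mathbf E\,\partial_v\psi_v=\mathbf E(\psi_v\partial_v\Phi_K)=1+\mathbf Eu_v+\mathbf E(u_v\gamma_v).$$

The products here are integrable, since $r$ and $\psi(r)$ have all moments and $1/r_v$ is square integrable. The boundary term $\psi_ve^{-\Phi_K}$ vanishes at zero, where $\psi_v$ is bounded. Being integrable, it also vanishes along a sequence tending to infinity.

For $s<v$ the variable $u_s$ does not depend on $r_v$, so $\mathbf E(u_s\gamma_v)=0$. Hence $\sum_v\theta_v\mathbf E(u_v\gamma_v)=\mathbf E(\gamma^\top\Theta u)$. Using $\log x\le\theta x-1-\log\theta$ we obtain

$$\mathbf E\sum_v\log\partial_v\psi_v\le\mathbf E(\gamma^\top\Theta u)+\sum_v\{\theta_v\mathbf Eu_v+\varphi(\theta_v)\}. \tag{9}$$

By (8) and (9), the expectation of (7) is at most

$$\mathbf E\{-\zeta^\top u-\tfrac12u^\top Q(K',W)u\}+\sum_v\mathbf E\{(m_v-1)\log(1+u_v)-(m_v-\theta_v)u_v\}+\sum_v\varphi(\theta_v).$$

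The expression in the first braces is at most $\frac12\zeta^\top Q(K',W)^{-1}\zeta$. The maximum over $u_v>-1$ of the expression in the second braces is

$$1-\theta_v-(m_v-1)\log\Big(1+\frac{1-\theta_v}{m_v-1}\Big)\le\tfrac12(1-\theta_v)^2\le\varphi(\theta_v).$$

It remains only to average over $U$.

**Lemma 3.** *For $n\ge3$ and every $\Theta$ as above,*

$$L\le\tfrac12\,\mathbf E_K\,\zeta^\top Q(K',W)^{-1}\zeta+2\sum_v\varphi(\theta_v).$$

### 4.2. Choice of the triangular matrix

Let $K,K'\in\mathcal K(k,\kappa)$, with $K'$ aligned with $K$. Put

$$X_u=K^{1/2}D_u\Sigma^{1/2},\qquad Q=Q(K,\Sigma),\qquad Q'=Q(K',\Sigma).$$

Then $|X_u|^2=u^\top Qu$ and $\langle X_u,\Lambda X_u\rangle=u^\top Q'u$. By (4), both $X_u$ and $\Lambda X_u$ have trace $\operatorname{tr}D_u$. It follows that

$$\zeta^\top u=\operatorname{tr}\{(\Lambda X_u-X_{\Theta u})(ZZ^\top-nI)\}.$$

Thus $\zeta$ is linear in $W-n\Sigma$, and $\mathbf E(\zeta^\top u)^2\le2n|\Lambda X_u-X_{\Theta u}|^2$. Averaging over $u=\xi\sim\mathcal N_q(0,Q'^{-1})$ gives

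$$\mathbf E\,\zeta^\top Q'^{-1}\zeta\le2n\,\mathbf E|\Lambda X_\xi-X_{\Theta\xi}|^2. \tag{10}$$

Let $\Lambda_-$ be obtained from $\Lambda$ by replacing each eigenvalue $\lambda_j$ with $\min(\lambda_j,1)$, and let $\Lambda_+=\Lambda-\Lambda_-$. We treat these two parts separately.

*Eigenvalues above one.* Lemma 1, applied to $K'$ with $M=\Sigma$, gives $\mathbf E(X_\xi X_\xi^\top)\preceq k\kappa\Lambda^{-1}$. By (2),

$$\mathbf E|\Lambda_+X_\xi|^2\le k\kappa\sum_{\lambda_j>1}\frac{(\lambda_j-1)^2}{\lambda_j}\le2k\kappa\sum_{\lambda_j>1}\varphi(\lambda_j). \tag{11}$$

*Eigenvalues below one.* Define $Q_-$ by $u^\top Q_-u=\langle X_u,\Lambda_-X_u\rangle$, so that $Q_-\preceq Q$ and $Q_-\preceq Q'$. Factorize $Q=J^\top J$ and $Q_-=J_-^\top J_-$, where $J$ and $J_-$ are lower triangular with positive diagonals. We choose

$$\Theta=J^{-1}J_-,\qquad\text{and put}\qquad\tilde\Theta=J\Theta J^{-1},\quad N=\tilde\Theta^\top\tilde\Theta=J^{-\top}Q_-J^{-1}.$$

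The matrices $\Theta$ and $\tilde\Theta$ have the same diagonal, and $N\preceq I$. Hence $\theta_v\in(0,1]$, as required.

The map $\mathcal X(x)=X_{J^{-1}x}$ is a linear isometry, and $\langle\mathcal X(x),\Lambda_-\mathcal X(y)\rangle=x^\top Ny$. Let $x_1,\dots,x_q$ be orthonormal eigenvectors of $N$, with eigenvalues $\pi_i$. Define probability measures $\nu_i$ on $(0,1]$ by

$$\int h\,d\nu_i=\langle\mathcal X(x_i),h(\Lambda_-)\mathcal X(x_i)\rangle .$$

The mean of $\nu_i$ is $\pi_i$. Lemma 1, now applied to $K$ with $M=\Sigma$, says that $\sum_i\mathcal X(x_i)\mathcal X(x_i)^\top\preceq k\kappa I$. Consequently

$$\sum_i\int h\,d\nu_i\le k\kappa\operatorname{tr}h(\Lambda_-)\quad\text{for all }h\ge0. \tag{12}$$

Since $\operatorname{tr}N=|\tilde\Theta|^2$ and $\det N=\prod_v\theta_v^2$, Jensen's inequality and (12) give

$$|\tilde\Theta-I|^2+2\sum_v\varphi(\theta_v)=\sum_i\varphi(\pi_i)\le k\kappa\operatorname{tr}\varphi(\Lambda_-). \tag{13}$$

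The covariance matrix of $J\xi$ is at most $N^{-1}$. Taking $x\sim\mathcal N_q(0,N^{-1})$, we therefore have

$$\begin{aligned}
\mathbf E|\Lambda_-X_\xi-X_{\Theta\xi}|^2&\le\mathbf E|\Lambda_-\mathcal X(x)-\mathcal X(\tilde\Theta x)|^2\\
&=\sum_i\frac1{\pi_i}\int\lambda^2\,d\nu_i-2\operatorname{tr}\tilde\Theta+q\\
&=\sum_i\frac{\operatorname{var}(\nu_i)}{\pi_i}+|\tilde\Theta-I|^2 .
\end{aligned}$$

A distribution on $[0,1]$ with mean $\pi_i$ has variance at most $\pi_i(1-\pi_i)$. Hence

$$\frac{\operatorname{var}(\nu_i)}{\pi_i}\le\operatorname{var}(\nu_i)+(1-\pi_i)^2=\int(1-\lambda)^2\,d\nu_i\le2\int\varphi\,d\nu_i .$$

Together with (12) and (13) this yields

$$\mathbf E|\Lambda_-X_\xi-X_{\Theta\xi}|^2\le3k\kappa\operatorname{tr}\varphi(\Lambda_-). \tag{14}$$

From (11) and (14) we get

$$\mathbf E|\Lambda X_\xi-X_{\Theta\xi}|^2\le6k\kappa\operatorname{tr}\varphi(\Lambda)=12k\kappa\Delta .$$

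For $n\ge2k+8$, Lemmas 2 and 3 combined with (10) and (13) now give

$$L\le\frac12\cdot\frac{c\kappa}{n}\cdot2n\cdot12k\kappa\Delta+2k\kappa\Delta .$$

For smaller $n$, (5) gives $L\le n\Delta\le10k\Delta$. This proves our main result.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $p$ and $n$, every vertex colouring, and all $K,K'\in\mathcal K(k,\kappa)$,*

$$(n-c_0k\kappa^2)\,\Delta(K,K')\;\le\;I_n(K,K')\;\le\;n\,\Delta(K,K').$$

**Example 1.** We return to the hidden linear relation. Take atomic classes, $p=k\ge2$, $n\ge k$, $K'=I$ and $K=I+t\mathbf 1\mathbf 1^\top$, and let $t\to\infty$. The variances tend to $1-1/k$, so $\Delta=\frac12\log t+O(1)$. By (3),

$$g_K/g_I=(1+kt)^{n/2}\,\mathbf E\exp\Big(-\frac t2\Big|\sum_vr_vU_v\Big|^2\Big),$$

where $U_v$ is row $v$ of $U$ and the expectation is over independent $\chi_n$ variables $r_v$.

Let $R_0$ be the sample correlation matrix of the first $k-1$ variables. Integrating over $r_1,\dots,r_{k-1}$, whose densities are bounded, shows that the expectation is at most a constant times $t^{-(k-1)/2}(\det R_0)^{-1/2}$. The covariance matrix of these $k-1$ variables has a non-singular limit, so $\mathbf E_K\log\det R_0$ stays bounded. Hence

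$$\limsup_{t\to\infty}I_n/\Delta\le n-k+1 .$$

By adding independent variables, we can place this example in any graph with a clique of size $k$. For a decomposable graph whose largest clique has size $k\le n$, the greatest number of observations lost therefore lies between $k-1$ and $c_0k$. The case $k=p$ shows that no dimension-free bound holds without a structural assumption.

### 4.3. Fisher information

For local alternatives a shorter argument gives an explicit constant, and it allows any direction of perturbation. Let $K\in\mathcal K(k,\kappa)$, with $K_0=B^\top B$, and consider the curve $K+tH$ for a symmetric $H$. The efficient information in one observation is

$$i(H)=\min_u\tfrac12\big|\Sigma^{1/2}(H-D_uK-KD_u)\Sigma^{1/2}\big|^2 .$$

The marginal score is the conditional expectation, given $U$, of the full score $s=-\frac12\operatorname{tr}\{H(W-n\Sigma)\}$. Let $i_R(H)$ be its variance. Subtracting $D_uK+KD_u$ from $H$ leaves the marginal score unchanged, so we may assume that the minimum occurs at $u=0$. Then $\operatorname{tr}(HD_u\Sigma)=0$ for all $u$, and

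$$n\,i(H)-i_R(H)=\mathbf E\operatorname{var}(s\mid U).$$

The Hessian of $\Phi_K$ dominates $Q(K,R)$. The inequality of Brascamp and Lieb (1976) therefore bounds the variance of a function $h$ under $\mu_K$ by $\mathbf E\{\nabla h^\top Q(K,R)^{-1}\nabla h\}$. Thus

$$\mathbf E\operatorname{var}(s\mid U)\le\mathbf E\,\zeta^\top Q(K_0,W)^{-1}\zeta,\qquad\text{where now }\zeta_v=\operatorname{tr}(T^vHW).$$

Use (6) for $K_0$ with $M=\Sigma$, and put $h_a=\Sigma^{1/2}HK_0^{-1}b_a$. Then

$$\zeta^\top u=\sum_aF_{u,a}(ZZ^\top-nI)h_a,\qquad\sum_a|h_a|^2=\operatorname{tr}(\Sigma HK_0^{-1}H)\le2\kappa\,i(H).$$

Let $W_a$ be the restriction of $ZZ^\top$ to $\mathcal L_a$, and let $y_a$ be the projection of $(ZZ^\top-nI)h_a$ on $\mathcal L_a$. Maximizing over each row of $F_u$ separately gives

$$\zeta^\top Q(K_0,W)^{-1}\zeta\le\sum_ay_a^\top W_a^{-1}y_a .$$

Let $j=\dim\mathcal L_a$, and write $h_a=h'+h''$ with $h'\in\mathcal L_a$ and $h''\perp\mathcal L_a$. The vector $Z^\top h''$ is independent of the projection of $Z$ on $\mathcal L_a$, and $\mathbf EW_a^{-1}=I/(n-j-1)$. Hence

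$$\mathbf E\,y_a^\top W_a^{-1}y_a=\frac{n(j+1)}{n-j-1}|h'|^2+j|h''|^2\le\frac{n(k+1)}{n-k-1}|h_a|^2 .$$

Summation over $a$ gives the following bound.

**Proposition 1.** *If $K\in\mathcal K(k,\kappa)$ and $n>k+1$, then for every symmetric $H$*

$$\Big\{1-\frac{2\kappa(k+1)}{n-k-1}\Big\}\,n\,i(H)\;\le\;i_R(H)\;\le\;n\,i(H).$$

**Example 2.** Consider a conditional autoregression with non-negative coefficients on a finite lattice of any dimension. Here $k=2$ and $\kappa=1$. With $n=63$ the correlation matrix retains at least 90% of the efficient information in every direction, however large the lattice and however close the model is to singularity.

## 5. Tests and estimates

In this section we put $w=k\kappa^2$.

### 5.1. Tests

Let $K,K'\in\mathcal K(k,\kappa)$, with $K'$ aligned with $K$. We test the hypothesis that the concentration is some rescaling of $K'$ against the alternative $K$. Let $P$ and $P'$ be the laws of $Y$ under $K$ and $K'$, and let $\beta^*$ be the power of the Neyman–Pearson test of $P'$ against $P$ at level $\alpha\le\frac12$. No level $\alpha$ test of the composite hypothesis has power above $\beta^*$, even if it is designed with knowledge of the scales under the alternative. Let $\beta_R$ be the power of the marginal likelihood ratio test, which is the most powerful test based on $U$.

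Let $\tilde P$ be the law under which $U$ has density $g_K$ and $r$ has conditional density $\mu_{K'}$. The divergence from $P$ to $\tilde P$ is $L\le c_0w\Delta$. The conditional expectation of the Neyman–Pearson test given $U$, taken under $P'$, is a level $\alpha$ test based on $U$. Its power is the expectation of the Neyman–Pearson test under $\tilde P$. Pinsker's inequality therefore gives

$$\beta^*-\beta_R\le(c_0w\Delta/2)^{1/2}. \tag{15}$$

For large $\Delta$ we argue directly. Let $\ell=\log(dP/dP')$ and $\ell_R=\log(g_K/g_{K'})$. Under $P$, the variable $\ell$ has mean $n\Delta$ and variance

$$\frac n2\sum_j(\lambda_j-1)^2\le cn(\Delta+\Delta^2).$$

Moreover, $\ell-\ell_R$ has mean $L$ and $\mathbf Ee^{\ell_R-\ell}=1$, so its positive part has mean at most $L+1$. The inequalities of Chebyshev and Markov now give

$$P(\ell_R\le n\Delta/2)\le c\Big(\frac wn+\frac1{n\Delta}\Big),\qquad P'(\ell_R>n\Delta/2)\le e^{-n\Delta/2}. \tag{16}$$

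For $n\ge w$, use (15) when $n\Delta\le2\log(1/\alpha)(n/w)^{1/3}$, and otherwise use the test in (16). This proves the next theorem, which is trivial for $n<w$.

**Theorem 2.** *For $K,K'\in\mathcal K(k,\kappa)$ and $0<\alpha\le\frac12$,*

$$0\le\beta^*-\beta_R\le c\,\{\log(1/\alpha)\}^{1/2}\,(k\kappa^2/n)^{1/3}.$$

### 5.2. Affinity

For estimation we need an exponential bound on the affinity $\mathrm{aff}_n=\int(g_Kg_{K'})^{1/2}$. We first take a sample of size $m=\lceil c_2w\rceil$. The absolute constants $c_1\le c_2$ are chosen large, in that order.

If $m\Delta\ge c_1$, both probabilities in (16) are at most $1/16$. The affinity is at most the sum of the square roots of the two error probabilities of any test, so $\mathrm{aff}_m\le\frac12$.

If $m\Delta<c_1$, then $\Delta\le1$, and the $\lambda_j$ lie in a fixed compact subset of $(0,\infty)$. Let $h$ be the Hellinger distance, whose square is one minus the affinity. Then

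$$h^2(P,P')=1-\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{m/2}\ge c_3m\Delta,$$

where $c_3>0$ depends only on $c_1$. On the other hand $h^2(P,\tilde P)\le L/2\le c_0w\Delta/2$. For large $c_2$ the triangle inequality gives $h(\tilde P,P')\ge h(P,P')/2$. Since $\tilde P$ and $P'$ have the same conditional laws given $U$, we get

$$1-\mathrm{aff}_m=h^2(\tilde P,P')\ge c_3m\Delta/4 .$$

In both cases $\mathrm{aff}_m\le\exp\{-c\min(m\Delta,1)\}$. Now divide $n\ge m$ observations into $\lfloor n/m\rfloor$ batches of size $m$. The maximal invariants of the batches are independent and are functions of $U$. Hence

$$\mathrm{aff}_n\le\exp\{-c\min(n\Delta,\,n/w)\}\qquad\text{for }n\ge\lceil c_2w\rceil. \tag{17}$$

### 5.3. Small samples

For well-conditioned matrices the restriction on $n$ can be removed by using only the signs of the observations. Suppose that the vertex classes are atomic and that $C$ and $C'$ have eigenvalues in $[\eta,1/\eta]$. The correlation matrices $\Gamma$ and $\Gamma'$ of the two distributions then have eigenvalues in $[\eta^2,\eta^{-2}]$. We write $c_\eta$ for positive constants depending only on $\eta$.

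Let $s\in\{-1,1\}^{np}$ be the vector of signs of $Y$. Its law does not depend on the scales, so we may assume unit variances. Following Barber and Kolar (2018), write $Y=y+\eta\xi$, where $y$ and $\xi$ are independent Gaussian vectors and $\xi$ is standard.

Let $f$ be convex and 1-Lipschitz, and put $\bar f(y)=\mathbf E\{f(s)\mid y\}$. Given $y$ the signs are independent, so $f(s)-\bar f(y)$ has sub-Gaussian tails with an absolute constant (Talagrand, 1995). It follows that

$$\nabla\bar f(y)=\eta^{-1}\mathbf E[\{f(s)-\bar f(y)\}\xi\mid y]$$

has norm at most $c/\eta$. By Gaussian concentration, $f(s)-\mathbf Ef(s)$ is then sub-Gaussian with a constant depending only on $\eta$.

Adamczak (2015) shows that any centred vector with this property satisfies the Hanson–Wright inequality: for every matrix $M$ and every $t>0$,

$$\mathbf P(|s^\top Ms-\mathbf Es^\top Ms|\ge t)\le2\exp\{-c_\eta\min(t^2/|M|^2,\;t/\|M\|)\}.$$

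The signs of one observation have covariance matrix $(2/\pi)\arcsin\Gamma$, taken entrywise. This is a convex combination of Hadamard powers of $\Gamma$, so its norm is at most $\eta^{-2}$. Let $M$ be block diagonal with $n$ blocks equal to

$$M_0=(2/\pi)(\arcsin\Gamma-\arcsin\Gamma').$$

The means of $s^\top Ms$ under the two laws differ by $n|M_0|^2$. Thresholding halfway between them gives a test with both error probabilities at most $2\exp(-c_\eta n|M_0|^2)$. As $|M_0|\ge(2/\pi)|\Gamma-\Gamma'|$, we obtain

$$\mathrm{aff}_n\le3\exp(-c_\eta n|\Gamma-\Gamma'|^2)\qquad\text{for }n\ge1. \tag{18}$$

In this setting $\Delta$, $|\Gamma-\Gamma'|^2$ and $|C-C'|^2$ are comparable, with constants depending only on $\eta$. Indeed, scaling both distributions to unit variances gives $\Delta\le c_\eta|\Gamma-\Gamma'|^2$. The reverse bound follows from (18) and $n\Delta\ge-2\log\mathrm{aff}_n$ on letting $n\to\infty$. Finally, inversion and normalization of the diagonal are Lipschitz in the Frobenius norm on matrices with eigenvalues bounded away from zero and infinity.

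### 5.4. Estimation

We finish with a standard covering argument, as in Wong and Shen (1995). Consider an RCOR model with $S\ge1$ edge colours. Let $\mathcal C$ be a closed set of its matrices $C$, all with smallest eigenvalue at least $\eta>0$. Let $\hat C$ be any maximizer of the marginal likelihood (3) over the compact set $\mathcal C$, and put

$$\mathcal H=S\log(3np^2/\eta).$$

Divide the cube $[-1,1]^S$ of edge parameters into at most $e^{\mathcal H}$ cells of side at most $\eta/(np^2)$. Choose one member of $\mathcal C$ from each cell which meets it. With $\varepsilon=1/(np)$, every $C'\in\mathcal C$ then has a representative $C''$ such that

$$(1+\varepsilon)^{-1}C''\preceq C'\preceq(1+\varepsilon)C''.$$

By (3), this implies $g_{C'}\le(1+\varepsilon)^{np}g_{C''}\le e\,g_{C''}$. Using for $C'$ the scales which align $C''$ with the true matrix $C$, and applying (4) with $D_u=I$, we also get

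$$\Delta(C,C')\le\Delta(C,C'')+p\varepsilon .$$

Since $g_{\hat C}\ge g_C$, the event $\Delta(C,\hat C)>(x+1)/n$ implies that $g_{C''}\ge g_C/e$ for some representative with $n\Delta(C,C'')>x$. By Markov's inequality, for each such representative this has probability at most $e^{1/2}\mathrm{aff}_n$. We sum (17) or (18) over the representatives and take $x$ to be a large multiple of $\mathcal H+t$.

**Theorem 3.** *Suppose that the true matrix $C$ belongs to $\mathcal C$, and let $t>0$. Whatever the true scales, each of the following conclusions holds with probability at least $1-e^{-t}$.*

*(a) If $\mathcal C\subseteq\mathcal K(k,\kappa)$ and $n\ge c\,k\kappa^2(\mathcal H+t)$, then*

$$\Delta(C,\hat C)\le c\,(\mathcal H+t)/n .$$

*(b) If the vertex classes are atomic and all members of $\mathcal C$ have eigenvalues in $[\eta,1/\eta]$, then for every $n\ge1$*

$$|\hat C-C|^2\le c_\eta(\mathcal H+t)/n .$$

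Apart from the logarithm, these are the rates of a regular problem with $S$ parameters and no nuisance parameters. In (a) the quantity $\eta$ enters only through the logarithm, so it may be any fixed negative power of $p$.

**Example 3.** In the common correlation model we have $S=1$ and $|\hat C-C|^2=p(\hat\rho-\rho)^2$. If $\rho$ is confined to a compact subinterval of $(-1,1)$, part (b) shows that the marginal likelihood estimate has error of order at most $\{\log(np)/(np)\}^{1/2}$. It is thus consistent as $p\to\infty$ even for $n=1$. The same holds on any graph satisfying the assumptions of (b) with $\eta$ fixed, for each edge colour class whose size is large compared with $S\log p$.

## 6. Discussion and perspectives

We have shown that, for concentration matrices of factor width $k$, eliminating the scales by invariance costs at most a multiple of $k$ observations, and that this order is attained. The marginal likelihood suggested by Højsgaard and Lauritzen (2008) therefore remains informative when there are many variables and few observations, which is the situation that motivated their models.

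Several questions remain. We have not tried to optimize $c_0$, and we do not know whether the loss of $k-1$ observations in Example 1 is the worst possible for atomic classes. For graphs of large treewidth, Theorem 1 needs a further condition, for example on signs or on the condition number. We do not know whether a bounded loss holds for all concentration matrices on a planar graph.

Theorem 3 contains a logarithmic factor, and part (a) requires the sample size to grow with the number of colours. Our argument does not show that either is necessary. We have also said nothing about uniqueness or computation of the maximizer. The integrand in (3) is log-concave, which makes Monte Carlo evaluation natural, but the marginal log-likelihood has not been shown to be concave in $C$.
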